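\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\SECT}{SECT}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Identifiability of Random Shapes and of Their Means via the Smooth Euler Characteristic Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

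\begin{document}
\maketitle

\begin{abstract}
The smooth Euler characteristic transform (SECT) determines a shape, but its mean, its covariance, and the tests built on them involve only a few directions at a time. We find how many directions are needed to identify the mean of a random shape. For a random shape $K\subseteq\R^d$ from any definable family, such as the meshes of bounded size, the joint distributions of the SECT in $d$ directions determine the coverage function $x\mapsto\PP(x\in K)$. The number $d$ does not depend on the topology or complexity of the shapes. It is also exact: $d-1$ directions do not even determine the mean volume of a random convex body. More generally, the $m$-point coverage function requires exactly $md$ directions, and a product of intrinsic volumes requires as many directions as its total degree. On convex bodies, we find the exact number for every continuous translation-invariant valuation. As an application, a test that observes each specimen in $d$ random directions is consistent against every difference in coverage functions, and no test using $d-1$ directions has this property.
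\end{abstract}

\section{Introduction}

Euler characteristic transforms turn a shape into a family of curves, one for each direction, and so open shape-valued data to functional data analysis \citep{turner,crawford}. Their use is commonly justified by injectivity: the curves in all directions determine the shape. On this basis, \citet{meng} developed a probability theory for the smooth Euler characteristic transform (SECT) and derived two-sample tests. Injectivity, however, concerns a single shape. Populations are compared through means, covariances, and other quantities that involve few directions at a time.

This paper makes three contributions to the identifiability of random shapes: (i) we prove that $d$ directions at a time determine the coverage function of a random shape in $\R^d$, without convexity, smoothness, or general position; (ii) we show that this number is exact, and we find the exact number for the multi-point coverage functions and for all mixed moments of the intrinsic volumes; and (iii) we derive the corresponding threshold for two-sample testing.

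\subsection{A Motivating Statistical Question}\label{sec:question}

Let $\omega$ be uniform on the unit sphere $\Sp^{d-1}$, and consider two populations. The first consists of the needles $[-\omega,\omega]$. The second consists of the balls with center $0$ and radius $|\omega_1|$. In direction $\nu$, their Euler curves are $t\mapsto\one\{t\ge-|\omega\cdot\nu|\}$ and $t\mapsto\one\{t\ge-|\omega_1|\}$, respectively. These curves have the same distribution for every $\nu$. Yet every needle has volume zero and almost every ball is solid. This leads to the following question: \textit{How many directions must be observed jointly before the SECT reveals the mean of a random shape?}

The question arises at three places in \citet{meng}. Their tests compare mean SECTs, and their Appendix M.3 proposes to compare the full distributions in one direction. Their Appendix C asks for a pseudo-inverse of the mean SECT and suggests that it may be a grayscale image. Their Appendix M.2 asks how the mean SECT relates to expectations of random sets. The grayscale image naturally attached to a random shape is its \textit{coverage function}
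\[
p(x)=\PP(x\in K),
\]
whose level sets define the Vorob'ev median and expectation \citep{molchanov}. The needles and balls show that one direction does not determine $p$. It is not evident that any fixed number does, since the number of directions needed to reconstruct one shape grows with its complexity.

\subsection{Overview of Euler Transforms and Random Sets}

The injectivity of the Euler characteristic transform was proved in low dimensions by \citet{turner}. \citet{ghrist} and \citet{curry} proved it in general, using the inversion formula of \citet{schapira}. \citet{curry} also bounded the number of directions that determine one polyhedron in terms of its geometry, and \citet{fasy} described obstacles to reconstruction. \citet{marsh} estimate the transform of one shape from noisy points. \citet{yang} describe one shape by the distribution of its Euler curve in a random direction. These results concern the identification of individual shapes.

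For populations, the prototype is the theorem of \citet{cramer}: one direction at a time determines the distribution of a random point. For random convex bodies, the mean SECT determines the mean support function and hence the Aumann expectation \citep{molchanov}. By Crofton's formula, it also determines the mean of the first intrinsic volume; see \citet{gacias} for the planar formula. These quantities are continuous linear functionals of the transform. The coverage function is not.

Schapira's formula relates our problem to the mean Euler characteristic of excursion sets of random fields on the sphere of directions. The classical theory of this quantity requires smooth fields \citep{adler}. The closest result is due to \citet{lachieze}, who expressed it through three-point marginals for planar fields with Lipschitz gradient, by counting pixel configurations. Such counts are asymptotically biased on sets with corners \citep{svane}, and the fields that come from meshes have corners. We therefore use a different method.

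\subsection{Overview of Contributions and Paper Organization}

We call two distributions of shapes \textit{$k$-equivalent} if their SECTs have the same joint distribution in every $k$ directions. A quantity is \textit{determined by $k$ directions} if it agrees for $k$-equivalent distributions. Table~\ref{tab:main} summarizes the results.

\begin{table}[h]
\centering
\caption{The least number of directions that determines each quantity in $\R^d$.}\label{tab:main}
\medskip
\begin{tabular}{ll}
\hline
Quantity & Directions\\
\hline
Coverage probability $\PP(x\in K)$ at any given point & exactly $d$\\
The function $(x_1,\dots,x_m)\mapsto\PP(x_1,\dots,x_m\in K)$ & exactly $md$\\
Mixed moment $\EE\{V_{j_1}(K)\cdots V_{j_m}(K)\}$ of intrinsic volumes & exactly $j_1+\dots+j_m$\\
Mean of a valuation of degree $j\ge1$ on convex bodies & exactly $j$\\
Distribution of a mesh with at most $N$ simplices & between $\lfloor N/8\rfloor$ and $C_dN\log N$\\
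\hline
\end{tabular}
\end{table}

Section~\ref{sec:prep} fixes the notation. Section~\ref{sec:upper} states the determination theorem and explains its proof. Section~\ref{sec:lower} gives the matching lower bounds. Section~\ref{sec:test} treats full distributions and two-sample tests, and Section~\ref{sec:end} discusses the scope of the results. Appendix~\ref{app:facts} states the results that we quote, and Appendix~\ref{app:proofs} contains the proofs.

\section{Notations and Mathematical Preparations}\label{sec:prep}

Throughout, $d\ge2$ and $R>0$ are fixed.

\medskip\noindent\textbf{Topology.} We fix an o-minimal structure containing the semialgebraic sets and call its members \textit{definable} \citep{dries}. A \textit{shape} is a compact definable subset of the open ball $B(0,R)\subseteq\R^d$. A family $\{X_\theta\}_{\theta\in\Theta}$ is definable if $\{(\theta,x):x\in X_\theta\}$ and $\Theta$ are definable. Examples are the meshes with at most $N$ simplices and the semialgebraic shapes of bounded description complexity. We write $\chi$ for the additive Euler characteristic of definable sets, which is the usual one on compact sets.

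\medskip\noindent\textbf{Euler Curves.} A \textit{constructible function} is a definable integer-valued function $f$ with bounded support. Its Euler integral is $\int f\,d\chi=\sum_{c\ne0}c\,\chi(\{f=c\})$, and its Euler curve in direction $\nu$ is
\[
\chi^\nu_t(f)=\int f(x)\,\one\{x\cdot\nu\le t\}\,d\chi(x),\qquad t\in\R.
\]
This is a right-continuous step function. For a shape, we write $\chi_t^\nu(K)=\chi_t^\nu(\one_K)$. With $T=2R$, the SECT in direction $\nu$ is the following element of $\mathcal H=H_0^1([0,T])$:
\[
\SECT(K)(\nu,t)=\int_0^t\chi^\nu_{\tau-R}(K)\,d\tau-\frac tT\int_0^T\chi^\nu_{\tau-R}(K)\,d\tau .
\]
The Euler curve vanishes near $-R$, so it is recovered from the right derivative of $\SECT(K)(\nu)$. The two curves therefore generate the same $\sigma$-algebra $\F_\nu$. Distributions of shapes are defined on the $\sigma$-algebra generated by all the $\F_\nu$.

\medskip\noindent\textbf{Geometry.} A nonempty compact convex set with support function $h_K$ satisfies
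\begin{equation}\label{eq:convex}
\chi_t^\nu(K)=\one\{t\ge-h_K(-\nu)\}.
\end{equation}
The intrinsic volumes of a shape are given by Crofton's formula
\begin{equation}\label{eq:crofton}
V_j(K)=\int\chi(K\cap F)\,dF,\qquad 1\le j\le d,
\end{equation}
where $dF$ is a suitably normalized invariant measure on the affine subspaces of codimension $j$. In particular, $V_d$ is the volume, and $V_{d-1}$ is half the surface area of a solid.

\medskip\noindent\textbf{Probability.} We work with the following distributions.

\begin{definition}
A distribution of shapes is \textbf{tame} if it is the distribution of $K_\theta$, where $\{K_\theta\}_{\theta\in\Theta}$ is a definable family of shapes and $\theta$ has an arbitrary Borel distribution on $\Theta$. We write $\PP\sim_k\QQ$ if, for all $\nu_1,\dots,\nu_k\in\Sp^{d-1}$, the tuple
\[
\big(\SECT(K)(\nu_1),\dots,\SECT(K)(\nu_k)\big)
\]
has the same distribution under $\PP$ and $\QQ$. A quantity is \textbf{determined by $k$ directions} if it agrees for all tame $\PP\sim_k\QQ$.
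\end{definition}

The family need not be known, and its dimension is arbitrary. All statistics of $K_\theta$ considered below are bounded Borel functions of $\theta$.

\section{Determination of the Mean Shape}\label{sec:upper}

We say that a definable set $A\subseteq\R^d$ has \textit{rank at most $k$} if $A=A'+E^\perp$ for some $k$-dimensional linear subspace $E$ and some $A'\subseteq E$. A half-space has rank at most $1$, an affine subspace of codimension $j$ has rank at most $j$, and every definable set has rank at most $d$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_m\subseteq\R^d$ be definable sets of ranks at most $k_1,\dots,k_m\in\{1,\dots,d\}$, and let $k=k_1+\dots+k_m$. If $\PP$ and $\QQ$ are tame and $\PP\sim_k\QQ$, then
\[
\EE_\PP\prod_{i=1}^m\chi(K\cap A_i)=\EE_\QQ\prod_{i=1}^m\chi(K\cap A_i).
\]
\end{theorem}

Taking the $A_i$ to be points gives the first part of the next result. Taking them to be affine subspaces and integrating by Eq.~\eqref{eq:crofton} gives the second.

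\begin{corollary}\label{cor:upper}
(i) The probability $\PP(x_1,\dots,x_m\in K)$ is determined by $md$ directions. In particular, the coverage function is determined at every point by $d$ directions. (ii) The moment $\EE\{V_{j_1}(K)\cdots V_{j_m}(K)\}$ is determined by $j_1+\dots+j_m$ directions.
\end{corollary}

The proof of Theorem~\ref{thm:main} has three steps. In \textbf{Step 1}, we write $\chi(K\cap A)$ as the value $f(0)$ of a constructible function on $\R^k$ and apply Schapira's formula in the form
\begin{equation}\label{eq:inversion}
(-1)^{k-1}f(0)=\int_{\Sp^{k-1}}\chi_0^\nu(f)\,d\chi(\nu)-\int f\,d\chi .
\end{equation}
The Euler integral over directions commutes with finite averages, so the mean SECT of a finite sample determines the coverage function of that sample. It does not commute with general expectations, as the needles and balls show. This is why the pseudo-inverse of the mean SECT yields the coverage function for samples but cannot do so for populations.

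In \textbf{Step 2}, we deal with the jumps of the Euler curve. As $\nu$ moves, they appear, cross, and cancel, so we do not try to label them. Instead, we measure the $L^1$-distance from each level set of the curve to the step functions with a given number of sign changes. This turns the integral over directions into a signed sum of Euler characteristics of zero sets of Lipschitz functions on $\Sp^{k-1}$. Each value of such a function depends on one Euler curve.

In \textbf{Step 3}, we recover these Euler characteristics from $k$ values at a time. Put $q=k-1$. After passing to a function $U$ on $\R^q$, we approximate them boundedly by linear combinations of the integrals
\begin{equation}\label{eq:heart}
\int_{\R^q}\Psi\!\left(\frac{U(\xi+\delta b)-U(\xi)}{\delta}\right)\det\!\Big(D^2(U*\mu_\delta)(\xi)\big|_{b^\perp}\Big)\,d\xi .
\end{equation}
Here $b$ is a unit vector, $\Psi$ is a monomial, and $\mu_\delta$ is a smoothing kernel. The first factor uses two values of $U$, whatever the degree of $\Psi$. The second is a polynomial of degree $q-1$ in $U$. The total is $q+1=k$. To make the approximation valid at corners, we choose $\mu_\delta$ so that the difference quotient of $U$ is uniformly close to the derivative of $U*\mu_\delta$ along $b$.

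\section{Sharpness of the Number of Directions}\label{sec:lower}

The bounds in Corollary~\ref{cor:upper} cannot be lowered, even for convex shapes close to a ball.

\begin{theorem}\label{thm:lower}
Let $j_1,\dots,j_m\in\{1,\dots,d\}$ and $k=j_1+\dots+j_m-1$. There are mutually singular tame distributions $\PP\sim_k\QQ$ such that
\[
\EE_\PP\{V_{j_1}(K)\cdots V_{j_m}(K)\}\ne\EE_\QQ\{V_{j_1}(K)\cdots V_{j_m}(K)\}.
\]
They can be carried by semialgebraic convex bodies in any Hausdorff neighborhood of a given closed ball in $B(0,R)$.
\end{theorem}

The construction perturbs the support function of a ball by a quadratic form $\nu^\top X\nu$. The joint distributions in $k$ directions see the characteristic function of $X$ only on matrices of rank at most $k$. Hence, a signed density obtained by applying the determinant of partial derivatives is invisible in $d-1$ directions. The same operator does not annihilate the volume. Using a polynomial that vanishes on the observed frequencies is a classical device for restricted Cram\'er--Wold problems \citep[see][]{belisle}.

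\begin{corollary}\label{cor:exact}
(i) Let $\mu$ be any nonzero finite signed measure on $B(0,R)$. Then $\int p\,d\mu$ is determined by $k$ directions if and only if $k\ge d$. (ii) The $m$-point coverage function is determined by $k$ directions if and only if $k\ge md$. (iii) The moment $\EE\{V_{j_1}(K)\cdots V_{j_m}(K)\}$ is determined by $k$ directions if and only if $k\ge j_1+\dots+j_m$.
\end{corollary}

By part (i), the transition is abrupt: $d-1$ directions determine no weighted average of the coverage function, and $d$ directions determine all of it. In $\R^3$, two populations can have different mean volumes although their SECTs share the mean, the covariance across all pairs of directions, and the distribution of the Karhunen--Lo\`eve coefficients in each direction. Corollary~\ref{cor:exact} also holds for the persistent homology transform. Indeed, persistence diagrams determine Euler curves, and for convex bodies the converse is true.

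For convex bodies, we can classify all continuous additive measurements that do not depend on position. Let $\Val$ be the space of continuous translation-invariant valuations on the convex bodies of $\R^d$. Each $\varphi\in\Val$ is uniquely a sum $\varphi_0+\dots+\varphi_d$, where $\varphi_j\in\Val$ is homogeneous of degree $j$ \citep{mcmullen}. Tameness is not needed in the next result.

\begin{theorem}\label{thm:val}
Let $\varphi\in\Val$ and $k\ge1$. The following are equivalent: (i) $\EE_\PP\varphi(K)=\EE_\QQ\varphi(K)$ for all compactly supported distributions $\PP$ and $\QQ$ of convex bodies whose Euler curves have the same joint distribution in every $k$ directions; (ii) $\varphi_j=0$ for all $j>k$.
\end{theorem}

\section{Testing Hypotheses on Shapes}\label{sec:test}

We now return to the two-sample problem of \citet{meng},
\[
H_0^*:\ \PP=\QQ\qquad vs.\qquad H_1^*:\ \PP\ne\QQ .
\]

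\noindent\textbf{The Full Distribution.} By Theorem~\ref{thm:lower}, no universal number of directions detects every alternative. Within one definable family, a finite number does.

\begin{theorem}\label{thm:law}
(i) For every definable family of shapes, there is a finite $k$ such that $\PP\sim_k\QQ$ implies $\PP=\QQ$ for distributions carried by the family. (ii) For the simplicial complexes in $B(0,R)$ with at most $N\ge24$ simplices, the least such $k$ satisfies $\lfloor N/8\rfloor\le k\le C_dN\log N$.
\end{theorem}

Thus, the number of directions needed for the distribution grows with the resolution of the meshes, while the number needed for the coverage function stays bounded by $d$.

\medskip\noindent\textbf{A Test with $d$ Curves per Specimen.} Take independent samples of size $n$ from $\PP$ and $\QQ$. For each specimen $K$, draw new independent uniform directions $\nu_1,\dots,\nu_d$ and record only
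\[
W=\big(\nu_l,\ \SECT(K)(\nu_l)\big)_{l=1}^d\in(\R^d\times\mathcal H)^d .
\]
Denote the records of the two samples by $W_i$ and $W_i'$. The energy statistic of \citet{szekely} is
\[
S_n=\frac1{n^2}\sum_{i,i'=1}^n\Big(2\|W_i-W'_{i'}\|-\|W_i-W_{i'}\|-\|W'_i-W'_{i'}\|\Big).
\]
We reject $H_0^*$ if at most a fraction $\alpha\in(0,1)$ of the permutations of the $2n$ records give a statistic at least as large as $S_n$.

\begin{theorem}\label{thm:test}
(i) This test has level $\alpha$. If $\PP$ and $\QQ$ are tame and their coverage functions differ at some point, its power tends to $1$ as $n\to\infty$. (ii) There are tame $\PP$ and $\QQ$ with different mean volumes for which the following holds. Every level-$\alpha$ test that observes each specimen in $d-1$ directions, chosen independently of the specimens, has power at most $\alpha$ for every $n$.
\end{theorem}

\section{Conclusions and Discussions}\label{sec:end}

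The injectivity of the SECT does not pass to its mean or to its distribution in single directions. For populations, it is replaced by a hierarchy in which the mean $j$-th intrinsic volume costs $j$ directions and the coverage function costs $d$. For three-dimensional data, three curves per specimen suffice in principle to detect any difference in coverage, whereas the mean and covariance of the whole transform do not.

Two limitations remain. First, our proof uses tameness to pass limits through expectations. We do not know whether Theorem~\ref{thm:main} holds for every distribution on the shapes satisfying Condition~3.1 of \citet{meng}, which bounds only the number of persistence points in each direction. Second, Theorem~\ref{thm:test} gives consistency but no rate. Additional directions may well improve the power in finite samples.

\appendix

\section{Mathematical Remarks}\label{app:facts}

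We use the following known facts.

\begin{itemize}
\item[(F1)] In a definable family of sets, the Euler characteristic and the Betti numbers are definable functions of the parameter and take finitely many values. In particular, the finite members have bounded cardinality. A definable map $\R^q\to\R^q$ has finite fibers over almost every point. Euler integration satisfies Fubini's theorem. A definable family has finite Vapnik--Chervonenkis (VC) dimension. See \citet[Chapters 3--5, 8, and 9]{dries}.

\item[(F2)] If $v$ is a definable function on a definable set and $t\in\R$, then $\chi(\{t<v\le t+\tau\})=0$ for all small $\tau>0$. This follows from (F1), because a half-open interval has Euler characteristic zero.

\item[(F3)] A definable Lipschitz function $g:\R^q\to\R$ has a finite set of \textit{exceptional values} with the following properties. If $[r_1,r_2]$ contains no exceptional value, then the inclusion $\{g\ge r_2\}\subseteq\{g\ge r_1\}$ is a homotopy equivalence \citep[Chapter 9]{dries}, and $0\notin\partial g(\xi)$ whenever $g(\xi)\in[r_1,r_2]$ \citep{bolte}. The Clarke subdifferential $\partial g(\xi)$ is the intersection, over the neighborhoods of $\xi$, of the closed convex hulls of the gradients of $g$ in that neighborhood.

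\item[(F4)] For a definable family of constructible functions supported in a fixed ball, there is a constant $C$ such that $\int|\chi_t^\nu(f)-\chi_t^{\nu'}(f)|\,dt\le C\|\nu-\nu'\|$. For indicators of compact sets, this is proved in \citet[Appendix L.5]{meng}. Their constant depends on the dimension, the radius, and the number of persistence points, which is bounded in a definable family. The general case follows by iterating $\one_X=\one_{\overline X}-\one_{\overline X\setminus X}$, since $\overline X\setminus X$ has smaller dimension than $X$.

\item[(F5)] If $U:\R^q\to\R$ is bounded and $\Lambda$-Lipschitz, then
\[
U^\eta(\xi)=\sup_z\inf_y\Big\{U(y)+\frac{\|z-y\|^2}{2\eta}-\frac{\|z-\xi\|^2}{\eta}\Big\}
\]
is $\Lambda$-Lipschitz, has a Lipschitz gradient, and tends to $U$ uniformly as $\eta\downarrow0$ \citep{lasry}. By its formula, this operation preserves definable families.

\item[(F6)] For $h\in C^2(\Sp^{d-1})$, let $Q_h(\nu)=\nabla^2_{\Sp}h(\nu)+h(\nu)I$, an operator on $\nu^\perp$. If $Q_h$ is positive definite everywhere, then $h$ is a support function. For two bodies $K$ and $L$ with such support functions and $1\le j\le d$, the mixed volume is
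\begin{equation}\label{eq:mixed}
V(K[j],L[d-j])=\frac1d\int_{\Sp^{d-1}}h_K\,\mathsf D\big(Q_{h_K}[j-1],Q_{h_L}[d-j]\big)\,d\nu ,
\end{equation}
where $\mathsf D$ is the mixed discriminant and brackets denote repetition. If $L$ is the unit ball, this is a positive multiple of $V_j(K)$ \citep[Sections 2.5 and 5.3]{schneider}.

\item[(F7)] $\Val$ is a Banach space under uniform convergence on bounded families of bodies. Let $\Val_j^+$ and $\Val_j^-$ consist of its even and odd elements that are homogeneous of degree $j$. These spaces have no closed $GL(d)$-invariant subspaces other than $0$ and themselves \citep{alesker}. The elements of degrees $0$ and $d$ are the multiples of $1$ and of the volume, respectively \citep[Chapter 6]{schneider}.
\end{itemize}

\section{Proofs}\label{app:proofs}

\subsection{Lemmas for Theorem \ref{thm:main}}

Fix a definable family $\{K_\theta\}_{\theta\in\Theta}$, and view the $\F_\nu$ as $\sigma$-algebras on $\Theta$. Any two tame distributions are carried by one such family. A finite signed Borel measure $\sigma$ on $\Theta$ is \textit{$k$-null} if it vanishes on $\F_{\nu_1}\vee\dots\vee\F_{\nu_k}$ for all $\nu_1,\dots,\nu_k$. Let $\Loc_k$ be the space of bounded Borel functions $\Phi$ on $\Theta$ such that $\int\Phi\,d\sigma=0$ for every $k$-null $\sigma$. If $\PP\sim_k\QQ$, then every $\Phi\in\Loc_k$ has the same mean under $\PP$ and $\QQ$.

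\begin{lemma}\label{lem:algebra}
(i) $\Loc_k$ contains the bounded measurable functions of $k$ Euler curves. It is closed under bounded pointwise limits of sequences, and under integration of bounded jointly measurable families against finite measures. (ii) If $\Phi\in\Loc_j$ and $\Phi'\in\Loc_k$, then $\Phi\Phi'\in\Loc_{j+k}$.
\end{lemma}

\begin{proof}
Part (i) follows from dominated convergence and Fubini's theorem. For (ii), let $\sigma$ be $(j+k)$-null. If $G$ is a bounded measurable function of $k$ Euler curves, then $G\sigma$ is $j$-null, so $\int\Phi G\,d\sigma=0$. Hence $\Phi\sigma$ is $k$-null, and $\int\Phi'\Phi\,d\sigma=0$.
\end{proof}

In the rest of this subsection, $q\ge1$ and $B_a$ is the closed ball of radius $a$ about $0$ in $\R^q$. We let $U=U_\theta:\R^q\to[0,1]$ be a definable family of $\Lambda$-Lipschitz functions supported in $B_2$. A \textit{mollifier} is a smooth probability density supported in $B_1$. We write $D_\perp^2$ for the Hessian in the variables $\xi_2,\dots,\xi_q$; its determinant is $1$ if $q=1$. The next lemma adapts a polarization argument that \citet{pokorny} used for differences of convex functions.

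\begin{lemma}\label{lem:minors}
There is a constant $C$ such that, for all $\theta$ and all mollifiers $\mu$,
\[
\int_{B_3}|\det D^2(U*\mu)|\,d\xi+\int_{B_3}|\det D_\perp^2(U*\mu)|\,d\xi\le C .
\]
\end{lemma}

\begin{proof}
Take $U^\eta$ from (F5). For $a_1,\dots,a_q\in B_1$ and $S\subseteq\{1,\dots,q\}$, put $W_S=\sum_{i\in S}U^\eta(\cdot-a_i)$. The maps $\nabla W_S$ are Lipschitz, take values in $B_{q\Lambda}$, and form a definable family with parameters $(\theta,\eta,a_1,\dots,a_q)$. By (F1), their fibers over almost every point have uniformly bounded cardinality. The area formula therefore bounds $\int|\det D^2W_S|$ uniformly. Multilinearity and polarization of the mixed discriminant give
\[
\det D^2(U^\eta*\mu)(\xi)=\frac1{q!}\sum_S(-1)^{q-|S|}\int\det D^2W_S(\xi)\prod_{i=1}^q\mu(a_i)\,da_i .
\]
Thus $\int|\det D^2(U^\eta*\mu)|$ is uniformly bounded. As $\eta\downarrow0$, we have $D^2(U^\eta*\mu)\to D^2(U*\mu)$ uniformly, which proves the first bound. For the second, apply the area formula to the partial gradient of $W_S$ on each hyperplane $\{\xi_1=\text{const}\}$, integrate over $|\xi_1|\le3$, and polarize in $q-1$ arguments.
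\end{proof}

Let $V$ be $U$ or $U*\mu$. For $y\in\R^q\setminus\{0\}$ and $r\in\R$, define
\[
e_V(y,r)=\chi_{\rm top}\big(\{\xi:V(\xi)-y\cdot\xi\ge r\}\big)-1,
\]
where $\chi_{\rm top}$ is the alternating sum of the Betti numbers. If $r\notin[-3\|y\|,\,1+3\|y\|]$, the set is a half-space, so $e_V(y,r)=0$. By (F1), $e_U$ is a bounded definable function of $(\theta,y,r)$. The next proof shows that $e_{U*\mu}$ is defined almost everywhere.

\begin{lemma}\label{lem:morse}
(i) Let $V=U*\mu$ and $\ell=V-\xi\cdot\nabla V$. Then $e_V(y,r)=0$ for $\|y\|>\Lambda$, and every smooth function $G(y,r)$ satisfies
\begin{equation}\label{eq:area}
\iint e_V\,\partial_rG\,dy\,dr=\int G(\nabla V,\ell)\det(-D^2V)\,d\xi .
\end{equation}
(ii) If the supports of the mollifiers $\mu_i$ shrink to $0$, then $e_{U*\mu_i}\to e_U$ in $L^1(\R^{q+1})$.

\noindent(iii) For almost every $r\in(0,1)$, we have $e_U(y,r)=\chi(\{U\ge r\})$ for almost every $y$ in some neighborhood of $0$.
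\end{lemma}

\begin{proof}[Proof of (i)]
Let $y\ne0$ and $g=V-y\cdot\xi$. Since $\nabla g=-y$ outside $B_3$, Morse theory applies to the superlevel sets of $g$. There are no critical points if $\|y\|>\Lambda$. If $y$ is a regular value of $\nabla V$, there are finitely many, and they are nondegenerate. Lowering $r$ from a level at which the superlevel set is a half-space gives, for almost every $(y,r)$,
\[
e_V(y,r)=\sum_{\xi:\ \nabla V(\xi)=y}\sgn\det(-D^2V(\xi))\,\one\{\ell(\xi)>r\}.
\]
The signs sum to zero, because $e_V(y,r)=0$ for very negative $r$. Multiply by $\partial_rG$, integrate in $r$, and apply the area formula to $\nabla V$. This gives Eq.~\eqref{eq:area}.
\end{proof}

\begin{proof}[Proof of (ii)]
We first show uniform integrability. Let $V=U*\mu$, and let $F(y,r)$ be smooth with compact support. Eq.~\eqref{eq:area} and Lemma~\ref{lem:minors} give $|\iint e_V\,\partial_rF|\le C\|F\|_\infty$.

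Next, put $G(y,r)=\int_{-\infty}^rF(y,s)\,ds$, and fix an index $a$. By Stokes' theorem, the form $d\{G(\nabla V,\ell)\}\wedge\bigwedge_{b\ne a}d(\partial_bV)$ has integral zero. Since $d\ell=-\sum_b\xi_b\,d(\partial_bV)$, this means that
\[
\int(\partial_{y_a}G)(\nabla V,\ell)\det D^2V\,d\xi=\int\xi_a\,F(\nabla V,\ell)\det D^2V\,d\xi .
\]
Applying Eq.~\eqref{eq:area} to $\partial_{y_a}G$ now gives $|\iint e_V\,\partial_{y_a}F|\le3C\|F\|_\infty$. Hence the functions $e_{U*\mu}$ have uniformly bounded total variation and a common compact support. By the Sobolev inequality in $\R^{q+1}$, they are bounded in $L^{(q+1)/q}$, so they are uniformly integrable.

It remains to prove convergence almost everywhere. Fix $y\ne0$, and put $g=U-y\cdot\xi$ and $g_i=U*\mu_i-y\cdot\xi$. Let $r$ be non-exceptional for $g$, and choose $\tau>0$ so that $[r,r+\tau]$ contains no exceptional value. For large $i$, the function $g_i$ has no critical value in $[r,r+\tau]$. Otherwise, a subsequence of critical points $\xi_i\in B_3$ would converge to a point $\xi$ with $g(\xi)\in[r,r+\tau]$. Since $\nabla g_i(\xi_i)$ is an average of gradients of $g$ near $\xi$, we would have $0\in\partial g(\xi)$, contrary to (F3).

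For large $i$, we also have $\|g-g_i\|_\infty\le\tau/3$, and therefore
\begin{equation}\label{eq:interleave}
\{g\ge r+\tau\}\subseteq\{g_i\ge r+2\tau/3\}\subseteq\{g\ge r+\tau/3\}\subseteq\{g_i\ge r\}.
\end{equation}
Both composites of two consecutive inclusions are homotopy equivalences. The middle inclusion is thus injective and surjective on homology, so all four sets have the homology of $\{g\ge r\}$. Hence $e_{U*\mu_i}(y,r)=e_U(y,r)$ for large $i$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $r\in(0,1)$, and suppose that $[r,r+\tau]$ contains no exceptional value of $U$. Keep the notation $g_i=U*\mu_i-y\cdot\xi$. The compactness argument in (ii), now with $y\to0$ as well, gives $y_0>0$ and $i_0$ with the following property. If $0<\|y\|<y_0$ and $i\ge i_0$, then $g_i$ has no critical value in $[r,r+\tau]$, $|g_i-U|\le\tau/3$ on $B_3$, and $3\|y\|<r$.

At levels in $[r,r+\tau]$, each superlevel set of $g_i$ is then the disjoint union of its part in $B_3$ and a half-space. The parts in $B_3$ interleave with the superlevel sets of $U$ as in Eq.~\eqref{eq:interleave}. Hence $e_{U*\mu_i}(y,r)=\chi(\{U\ge r\})$. Let $i\to\infty$, and use the almost everywhere convergence from (ii) with Fubini's theorem.
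\end{proof}

The integral in the next lemma is the real-valued Euler integral of \citet{baryshnikov}.

\begin{lemma}\label{lem:key}
Suppose that, for each $\xi$, the function $\theta\mapsto U_\theta(\xi)$ is $\F_\nu$-measurable for some $\nu$. Then $I(U)=\int_0^1\chi(\{U\ge r\})\,dr$ belongs to $\Loc_{q+1}$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be continuous probability densities on $\R^q$ whose supports shrink to $0$. By Lemma~\ref{lem:morse}(iii) and the bounds on $e_U$ and its support, $I(U)$ is the bounded pointwise limit of $\iint\phi_i(y)e_U(y,r)\,dy\,dr$. By Lemma~\ref{lem:morse}(i) and (ii), $e_U$ vanishes almost everywhere for $\|y\|>\Lambda$. On $B_\Lambda$, each $\phi_i$ is a uniform limit of polynomials, and each polynomial is a linear combination of powers $(b\cdot y)^l$ with $\|b\|=1$. Our hypotheses are invariant under rotations of $\R^q$. It therefore suffices to show that $M(U)\in\Loc_{q+1}$, where
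\[
M(V)=\iint y_1^l\,e_V(y,r)\,dy\,dr,\qquad l\ge0 .
\]

Put $\Psi(z)=z^{l+2}/\{(l+1)(l+2)\}$. Let $V=U*\mu$ and $\Omega=d(\partial_2V)\wedge\dots\wedge d(\partial_qV)$. We apply Eq.~\eqref{eq:area} with $G=y_1^lr$ and integrate by parts twice, using $d\ell\wedge\Omega=-\xi_1\,d(\partial_1V)\wedge\Omega$:
\begin{equation}\label{eq:parts}
(-1)^qM(V)=\int\ell\,d\{\Psi'(\partial_1V)\}\wedge\Omega
=\int\xi_1\,d\{\Psi(\partial_1V)\}\wedge\Omega
=-\int\Psi(\partial_1V)\det D_\perp^2V\,d\xi .
\end{equation}

We now choose the mollifier. Let $b$ be the first coordinate vector. For $0<\delta\le1/2$, let $\rho_\delta$ be a mollifier supported in $B_{\delta^2}$, and set
\[
V_\delta(\xi)=\int_0^1(U*\rho_\delta)(\xi+s\delta b)\,ds,\qquad
\Delta_\delta(\xi)=\frac{U(\xi+\delta b)-U(\xi)}{\delta}.
\]
Then $V_\delta=U*\mu_\delta$ for mollifiers $\mu_\delta$ whose supports shrink to $0$, and $\partial_1V_\delta=\Delta_\delta*\rho_\delta$. The function $\Delta_\delta$ is bounded by $\Lambda$ and is $(2\Lambda/\delta)$-Lipschitz. Hence $\|\partial_1V_\delta-\Delta_\delta\|_\infty\le2\Lambda\delta$. Define
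\[
M_\delta(U)=(-1)^{q+1}\int_{B_3}\Psi(\Delta_\delta(\xi))\det D_\perp^2V_\delta(\xi)\,d\xi ,
\]
which is Eq.~\eqref{eq:heart} up to sign. By Lemma~\ref{lem:minors} and Eq.~\eqref{eq:parts}, $M_\delta(U)$ is bounded uniformly in $\theta$ and $\delta$, and $M_\delta(U)-M(V_\delta)=O(\delta)$. Lemma~\ref{lem:morse}(ii) gives $M(V_\delta)\to M(U)$. Thus $M(U)$ is a bounded pointwise limit of $M_\delta(U)$.

Finally, expanding the determinant gives a bounded kernel $w_\delta$, independent of $\theta$, such that
\[
M_\delta(U)=\int_{B_3\times B_2^{q-1}}w_\delta(\xi,\zeta)\,\Psi(\Delta_\delta(\xi))\,U(\zeta_1)\cdots U(\zeta_{q-1})\,d\xi\,d\zeta .
\]
For fixed $(\xi,\zeta)$, the integrand depends on $q+1$ values of $U$. Lemma~\ref{lem:algebra}(i) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma~\ref{lem:algebra}(ii), it suffices to show that $\chi(K_\theta\cap A)\in\Loc_k$ when $A=A'+E^\perp$ and $\dim E=k$. Since $K_\theta\subseteq B(0,R)$, we may assume that $A'\subseteq B(0,R)$.

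\medskip\noindent\textbf{Step 1: Inversion.} For $z\in E$, put $f(z)=\chi(K\cap(A+z))$. These functions form a definable family of constructible functions on $E$, supported in $B(0,2R)$, and $f(0)=\chi(K\cap A)$. The function $f$ is the Euler push-forward of $\one_{K\times A'}$ under $(x,a)\mapsto\pi_Ex-a$, where $\pi_E$ is the orthogonal projection.

Let $\Sp^{k-1}$ be the unit sphere of $E$. For $\nu\in\Sp^{k-1}$, write the fixed step function $\chi_t^\nu(\one_{-A'})$ as $\sum_ic_i\one\{t\ge s_i\}$. Fubini's theorem gives
\[
\chi_t^\nu(f)=\int_K\chi^\nu_{t-x\cdot\nu}(\one_{-A'})\,d\chi(x)=\sum_ic_i\,\chi^\nu_{t-s_i}(K).
\]
Hence the Euler curve of $f$ in direction $\nu$ is $\F_\nu$-measurable.

The set $\{\nu\in\Sp^{k-1}:z\cdot\nu\le0\}$ has Euler characteristic $1$ for $z\ne0$, and $1+(-1)^{k-1}$ for $z=0$. Fubini's theorem therefore gives Eq.~\eqref{eq:inversion}. The term $\int f\,d\chi=\chi^\nu_{2R}(f)$ belongs to $\Loc_1$. It remains to show that $\int\chi_0^\nu(f)\,d\chi(\nu)\in\Loc_k$. This is clear if $k=1$, so let $q=k-1\ge1$.

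\medskip\noindent\textbf{Step 2: Reduction to zero sets.} By (F1), one integer $J$ bounds both the absolute values and the number of jumps of all the curves $\chi^\nu(f)$. For each integer $c$ with $-J<c\le J$, define $s_c^\nu:[0,1]\to\{\pm1\}$ to be $1$ exactly where $\chi_t^\nu(f)\ge c$. Then $\chi_0^\nu(f)=\frac12\sum_cs_c^\nu(0)$.

For $a\in\{\pm1\}$ and $j\ge0$, let $Z_{a,j}\subseteq L^1([0,1])$ consist of the functions that equal $a(-1)^i$ on $(t_i,t_{i+1})$, $0\le i\le j$, for some $0=t_0\le t_1\le\dots\le t_{j+1}=1$. This set is compact. Suppose that $s$ is a right-continuous $\{\pm1\}$-valued step function with exactly $j_0\le J$ sign changes in $(0,1)$. Then $s\in Z_{s(0),j}$ if and only if $j\ge j_0$, while $s\in Z_{-s(0),j}$ if and only if $j\ge j_0+1$. It follows that
\[
s(0)=\sum_{j=0}^J\sum_{a=\pm1}a\,\one\{s\in Z_{a,j}\}.
\]
With $u_{c,a,j}(\nu)=\dist_{L^1}(s_c^\nu,Z_{a,j})$, we obtain
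\begin{equation}\label{eq:zeros}
\int_{\Sp^q}\chi_0^\nu(f)\,d\chi(\nu)=\frac12\sum_{c,a,j}a\,\chi\big(\{\nu\in\Sp^q:u_{c,a,j}(\nu)=0\}\big).
\end{equation}

Each $u=u_{c,a,j}$ has three properties. First, $u(\nu)$ is $\F_\nu$-measurable, since the infimum may be taken over rational $t_i$. Second, $u$ is Lipschitz in $\nu$ uniformly in $\theta$, by (F4) and the bound $|s_c^\nu-s_c^{\nu'}|\le2|\chi^\nu(f)-\chi^{\nu'}(f)|$. Third, $u$ is definable in $(\theta,\nu)$. Indeed, the distance from $s_c^\nu$ to the step function with breakpoints $t_1,\dots,t_j$ is twice the total length of boundedly many intervals with definable endpoints, and $u$ is the minimum over these breakpoints.

\medskip\noindent\textbf{Step 3: The zero sets.} By inclusion--exclusion, it suffices to show that $\chi(\{u=0\}\cap H)\in\Loc_{q+1}$ when $H$ is a closed hemisphere or an equator of $\Sp^q$. Choose an inverse stereographic projection $\iota:\R^q\to\Sp^q$ that maps the closed unit ball or the unit sphere onto $H$. It is semialgebraic and Lipschitz. For $0<\varepsilon\le1$, put
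\[
v(\xi)=u(\iota(\xi))+\dist(\xi,\iota^{-1}(H)),\qquad U_\varepsilon=\max\{0,\,1-v/\varepsilon\}.
\]
For fixed $\varepsilon$, the family $U_\varepsilon$ satisfies the hypotheses of Lemma~\ref{lem:key}. Hence
\[
I(U_\varepsilon)=\int_0^1\chi(\{v\le\varepsilon(1-r)\})\,dr\in\Loc_{q+1}.
\]
By (F1), these functions are bounded uniformly in $\theta$ and $\varepsilon$. By (F2), for each $\theta$ they equal $\chi(\{v=0\})=\chi(\{u=0\}\cap H)$ once $\varepsilon$ is small. Lemma~\ref{lem:algebra}(i) and Eq.~\eqref{eq:zeros} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $e_1,\dots,e_d$ be the standard basis, and let $\nu_{[j]}$ be the projection of $\nu$ onto $\R^j=\operatorname{span}(e_1,\dots,e_j)$. On the symmetric $j\times j$ matrices, let $\partial_{ab}$ be the derivative in the direction $(e_ae_b^\top+e_be_a^\top)/2$, and put $\D_j=\det(\partial_{ab})_{a,b\le j}$. For symmetric $S$,
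\begin{equation}\label{eq:symbol}
\D_j\,e^{\tr(XS)}=\det S\cdot e^{\tr(XS)}.
\end{equation}
In particular, $\D_j$ is invariant under orthogonal changes of basis in $\R^j$. Moreover, $\D_j\det X>0$. To see this, write $\det X=\sum_\gamma c_\gamma x^\gamma$ in coordinates that are orthonormal for the trace inner product. Then $\D_j=\sum_\gamma c_\gamma\partial^\gamma$, so $\D_j\det X=\sum_\gamma\gamma!\,c_\gamma^2$.

\begin{lemma}\label{lem:det}
Let $\psi\in C^2(\Sp^{d-1})$. For small symmetric $j\times j$ matrices $X$, let $K_X$ have support function $1+f_X$, where $f_X(\nu)=\psi(\nu)\,\nu_{[j]}^\top X\nu_{[j]}$. Let $L$ be as in (F6). Then
\[
\D_jV(K_X[j],L[d-j])=c_{d,j}\int_{\Sp^{d-1}}\psi(\nu)^j\,\|\nu_{[j]}\|^2\det\big(Q_{h_L}(\nu)|_{N_\nu}\big)\,d\nu ,
\]
where $c_{d,j}>0$ and $N_\nu$ is the orthogonal complement of $\R^j\cap\nu^\perp$ in $\nu^\perp$.
\end{lemma}

\begin{proof}
Fix $\nu$. The integrand in Eq.~\eqref{eq:mixed} is a polynomial of degree at most $j$ in $X$. Its part of degree $j$ is $f_X(\nu)P(X)$, where
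\[
P(X)=\mathsf D\big(Q_{f_X}(\nu)[j-1],Q_{h_L}(\nu)[d-j]\big).
\]
This part vanishes if $\nu_{[j]}=0$. Otherwise, change the orthonormal basis of $\R^j$ so that $\nu_{[j]}=\|\nu_{[j]}\|e_1$. Then $f_X(\nu)=\psi(\nu)\|\nu_{[j]}\|^2X_{11}$.

Let $X'=(X_{ab})_{a,b\ge2}$, and let $\D'$ be the determinant operator in $X'$. The coefficient of $\partial_{11}$ in $\D_j$ is $\D'$, and $P$ is homogeneous of degree $j-1$. Hence $\D_j(X_{11}P)=\D'P$. To compute this constant, we may set the first row and column of $X$ to zero. Then $f_X$ vanishes to second order at $\nu$, and $Q_{f_X}(\nu)$ equals $2\psi(\nu)X'$ on $\operatorname{span}(e_2,\dots,e_j)=\R^j\cap\nu^\perp$ and zero on $N_\nu$. Therefore
\[
P=\binom{d-1}{j-1}^{-1}(2\psi(\nu))^{j-1}\det X'\,\det\big(Q_{h_L}(\nu)|_{N_\nu}\big).
\]
The lemma follows because $\D'\det X'>0$. Empty determinants are read as $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
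Translations and dilations preserve $k$-equivalence and multiply the moment by a positive constant, so we work near the unit ball. Choose nonzero, nonnegative, semialgebraic $C^2$ functions $\psi_1,\dots,\psi_m$ on $\Sp^{d-1}$ with disjoint supports. For example, take $\max\{0,\nu\cdot w_i-c\}^3$ with distinct unit vectors $w_i$ and $c<1$ close to $1$. For small $X=(X_1,\dots,X_m)$, with $X_i$ symmetric of size $j_i$, let $K_X$ have support function
\[
h_X(\nu)=1+\sum_{i=1}^m\psi_i(\nu)\,\nu_{[j_i]}^\top X_i\,\nu_{[j_i]} .
\]
This is a semialgebraic family of convex bodies, and finitely many values of $h_X$ determine $X$. Let $\beta_i$ be smooth probability densities supported close to $0$, and define
\[
\sigma(dX)=\prod_{i=1}^m(\D_{j_i}\beta_i)(X_i)\,dX_i .
\]

We first show that $\sigma$ is $k$-null. Given $\nu_1,\dots,\nu_k$, there is an $i$ such that the support of $\psi_i$ contains at most $j_i-1$ of the points $-\nu_l$. By Eq.~\eqref{eq:convex}, the $k$ Euler curves depend on $X_i$ only through at most $j_i-1$ numbers $z_l^\top X_iz_l$. Consider the image of $(\D_{j_i}\beta_i)\,dX_i$ under these linear forms. By Eq.~\eqref{eq:symbol}, its Fourier transform at $(s_l)$ is a multiple of $\det(\sum_ls_lz_lz_l^\top)=0$. The image is therefore zero. Integrating in $X_i$ first proves the claim.

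Next, let $\Phi(X)=\prod_{l=1}^mV_{j_l}(K_X)$. Since the supports of the $\psi_i$ are disjoint, Eq.~\eqref{eq:mixed} gives $V_j(K_X)=V_j(K_0)+\sum_iP_{j,i}(X_i)$ for polynomials $P_{j,i}$ of degree at most $j$. Expand $\Phi$ accordingly, and apply $\prod_i\D_{j_i}$, where the $i$-th operator acts on $X_i$. A term can survive only if it involves every $X_i$. It then has the form $\prod_iP_{j_{\pi(i)},i}(X_i)$ for a permutation $\pi$. Survival also requires $j_{\pi(i)}\ge j_i$ for all $i$, which forces equality. Integration by parts gives
\[
\int\Phi\,d\sigma=(-1)^{k+1}\,\#\{\pi:j_{\pi(i)}=j_i\text{ for all }i\}\prod_{i=1}^m\D_{j_i}P_{j_i,i}.
\]
This is nonzero by Lemma~\ref{lem:det}, with $L$ the unit ball. Since $\sigma$ has total mass zero, its normalized positive and negative parts give the required $\PP$ and $\QQ$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:exact}}

Sufficiency follows from Corollary~\ref{cor:upper}, and necessity in (iii) is Theorem~\ref{thm:lower}. Necessity in (ii) follows because the integral of the $m$-point coverage function is $\EE\{V_d(K)^m\}$.

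For (i), take $\PP\sim_{d-1}\QQ$ with different mean volumes, and let $c$ be the difference of their coverage functions. Then $c$ is bounded, has compact support, and satisfies $\int c\ne0$. Suppose that $\int p\,d\mu$ is determined by $d-1$ directions. Let $\phi$ be continuous with compact support in $B(0,R)$. For $z$ in that support and small $\lambda>0$, the images of $\PP$ and $\QQ$ under $K\mapsto z+\lambda K$ are tame and $(d-1)$-equivalent. Hence
\[
\int c\big((x-z)/\lambda\big)\,\mu(dx)=0 .
\]
Multiply by $\lambda^{-d}\phi(z)$, integrate in $z$, and let $\lambda\to0$. This gives $\int c\cdot\int\phi\,d\mu=0$ for all $\phi$, so $\mu=0$. \qed

\subsection{Proof of Theorem \ref{thm:val}}

Let $\mathcal W_k\subseteq\Val$ be the space of valuations satisfying (i). It is closed. By Eq.~\eqref{eq:convex}, the hypothesis on $\PP$ and $\QQ$ says that the support functions have the same $k$-point distributions. Since $h_{gK}(\nu)=h_K(g^\top\nu)$ and $h_K$ is positively homogeneous, $\mathcal W_k$ is $GL(d)$-invariant. Invariance under dilations and under $-I$ shows that $\mathcal W_k$ is the direct sum of its intersections with the spaces $\Val_j^\pm$. By (F7), each intersection is $0$ or the whole space. Constants belong to $\mathcal W_k$. For each nonzero $\Val_j^\pm$ with $j\ge1$, it therefore suffices to find one nonzero element that lies in $\mathcal W_k$ exactly when $j\le k$.

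Let $L$ have support function $1-\varepsilon(\nu\cdot e_1)^3$ on the sphere, with $\varepsilon>0$ small. Then $Q_{h_L}(e_1)=(1+2\varepsilon)I$ and $Q_{h_{-L}}(e_1)=(1-2\varepsilon)I$. Put
\[
\varphi^\pm(K)=V(K[j],L[d-j])\pm V(K[j],(-L)[d-j])\in\Val_j^\pm ,
\]
omitting $\varphi^-$ when $j=d$. Take a nonzero $\psi\ge0$ supported in a small cap around $e_1$. Lemma~\ref{lem:det} gives $\D_j\varphi^\pm(K_X)>0$. Thus $\varphi^\pm\ne0$, and $\varphi^\pm(K_X)$ has nonzero integral against the $(j-1)$-null measure constructed in the proof of Theorem~\ref{thm:lower} with $m=1$. Hence $\varphi^\pm\notin\mathcal W_k$ if $j>k$.

Now let $j\le k$. Let $\rho_i$ be smooth probability densities on $SO(d)$ that concentrate at the identity. For a convex body $K$, define $K_i$ by $h_{K_i}(\nu)=\int h_K(g\nu)\rho_i(g)\,dg+1/i$. Then $K_i\to K$, and $K_i$ is as in (F6). The integral equals $\int\kappa_i(\nu,\nu')h_K(\nu')\,d\nu'$ for a smooth kernel $\kappa_i$. By Eq.~\eqref{eq:mixed}, $\varphi^\pm(K_i)$ is a sum of integrals of products of at most $j$ values of $h_K$ against bounded kernels. It therefore has the same mean under $\PP$ and $\QQ$. Bounded convergence gives $\varphi^\pm\in\mathcal W_k$. \qed

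\subsection{Proof of Theorem \ref{thm:law}}

For (i), we use the polynomial proof of the Sauer--Shelah lemma \citep{smolensky}. Consider the binary variables $Y_{\nu,t,c}(K)=\one\{\chi_t^\nu(K)=c\}$. By (F1), the sets $\{(\nu,t,c):Y_{\nu,t,c}(K_\theta)=1\}$ form a family of finite VC dimension $k$. Thus any $k+1$ of these variables omit some binary pattern. The indicator of that pattern is a product of factors $Y$ or $1-Y$, and it vanishes on the family. Expanding it expresses the product of the $k+1$ variables through products of fewer variables. By induction, every finite product of the variables is a linear combination of products of at most $k$. Hence $\PP\sim_k\QQ$ implies that all finite-dimensional distributions agree, so $\PP=\QQ$.

For the upper bound in (ii), fix $w$ of the variables. For a simplicial complex, $\chi_t^\nu(K)$ is the alternating count of the simplices whose vertices all satisfy $x\cdot\nu\le t$. There are at most $(N+1)^{(d+1)N}$ labeled abstract complexes. Each of the at most $N$ vertices has at most $(w+1)^d$ membership patterns in the $w$ half-spaces. If all binary patterns of the variables occur, then
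\[
2^w\le(N+1)^{(d+1)N}(w+1)^{dN},
\]
so $w\le C_dN\log N$.

For the lower bound, let $s=\lfloor N/8\rfloor\ge3$, and take a regular planar $2s$-gon in $B(0,R)$. For a subset $S$ of its $s$ odd vertices, let $K_S$ be the convex hull of $S$ and all even vertices. It can be triangulated with at most $8s$ simplices. Each value of $h_{K_S}$ depends on the presence of at most one odd vertex. Choose $S$ uniformly among the subsets of even size for $\PP$, and among those of odd size for $\QQ$. In both cases, any $s-1$ of the membership indicators are independent and uniform. Hence $\PP\sim_{s-1}\QQ$, although $\PP\ne\QQ$. \qed

\subsection{Proof of Theorem \ref{thm:test}}

For (i), the level follows from exchangeability under $H_0^*$. Suppose that $W$ has the same distribution under $\PP$ and $\QQ$. Then the joint distributions of the curves agree for almost every $(\nu_1,\dots,\nu_d)$. The map $\nu\mapsto\SECT(K)(\nu)\in\mathcal H$ is continuous by (F1) and (F4), so they agree for every tuple. By Corollary~\ref{cor:upper}, the coverage functions are equal.

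Under the stated alternative, the distributions of $W$ therefore differ. Separable Hilbert spaces have strong negative type \citep{lyons}. That is, the energy distance between distributions with finite first moments is nonnegative and vanishes only if they are equal. The records lie in a set of finite diameter $D$. Hence $S_n$ converges in probability to a positive limit.

Given the pooled records, let $\bar D\le D$ be the average distance over pairs of distinct indices. Under a uniform permutation, the statistic is nonnegative and has mean $2\bar D-2\bar D(n-1)/n\le2D/n$. By Markov's inequality, the permutation $p$-value is at most $2D/(nS_n)$, which tends to zero in probability.

For (ii), take $\PP\sim_{d-1}\QQ$ from Theorem~\ref{thm:lower} with $m=1$ and $j_1=d$. Given the directions, the data have the same distribution under the pair $(\PP,\QQ)$ as under the null pair $(\PP,\PP)$. The rejection probability is therefore at most $\alpha$. \qed

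\end{document}
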